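\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\comp}{\mathrm{Comp}}
\newcommand{\sumtwo}{\mathrm{Sum}_2}
\newcommand{\inc}{\mathrm{Inc}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Nearly tight bounds on one-layer transformers\\ with infinite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a one-layer softmax transformer with infinite precision and $H$ heads needs $\Omega(n/(H\log 2H))$ ReLU neurons for the SUM$_2$ task, whatever its embedding dimension. Up to logarithmic factors, this is attained in constant dimension. We also show that Kozachinskiy's VC dimension technique is tight for function composition, so that no bound in terms of VC dimension alone can give our result. The proof rests on a cutting lemma for polynomials with a good dependence on the number of variables.
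\end{abstract}

\section{Introduction}

Early lower bounds against one-layer softmax transformers came from communication complexity, and they assumed that numbers have few bits~\cite{sht,png}. Kozachinskiy~\cite{koz} removed this assumption by means of \emph{VC dimension}. For two tasks, function composition and SUM$_2$, he proved that the embedding dimension $d$ or the number $N$ of ReLU neurons in the output MLP must be $n^{\Omega(1)}$. He also noticed that palindromes become easy with infinite precision, and attributed this to the low VC dimension of the equality matrix.

The technique was extended to $H$ heads in~\cite{strassen}. There, the size of a transformer is bounded from below by an unspecified power of the \emph{split VC dimension} of the task. Dooley et al.~\cite{dooley} bound the split VC dimension of transformers with many layers, which gives limitations for tasks over very large alphabets. Another line of work uses the degree of polynomials and concerns parity. Without an MLP, parity needs exactly $n$ heads, even in unbounded dimension~\cite{rst}, and Hsu~\cite{hsu} obtains polynomial lower bounds for MLPs of constant depth under a margin assumption.

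Call $\max\{H,d,N\}$ the \emph{size} of a transformer. When the exponents in~\cite{koz,strassen} are worked out, both tasks of~\cite{koz} get the same lower bounds on size: $\Omega(n^{1/2})$ for one head and $\Omega(n^{1/3})$ in general.

\medskip

We determine how far these bounds can be improved. The least size turns out to be as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & one head & any number of heads\\ \hline
function composition & $\Theta(n^{1/2})$ & $\Theta(n^{1/3})$\\
SUM$_2$ & $\Theta(n)$ & $\Omega(\sqrt{n/\log n})$ and $O(\sqrt{n\log n})$
\end{tabular}
\end{center}
Our main result, Theorem~\ref{thm_lower}, is that every one-layer transformer for SUM$_2$ satisfies
\[N\cdot H\log 2H=\Omega(n).\]
Nothing is assumed about the embedding dimension, the margin, or the depth of the MLP. Conversely, $N=O(n\log n/H)$ is achievable in dimension 13. Thus, up to logarithmic factors, heads and neurons can be traded for each other in this task, while the dimension is of no help. For function composition, the dimension does help.

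For one head, the weaker bound $N=\Omega(n/\log n)$ can be derived from known results. Each neuron then compares a number held by Alice with a number held by Bob. So one can combine Nisan's randomized protocol for comparisons~\cite{nisan} with the lower bound for set disjointness~\cite{ks}. Several heads can multiply Alice's numbers by Bob's, and this argument no longer applies.

With $H$ heads, a neuron tests the sign of a polynomial of degree $H$, known to Bob, at a point of $\R^{2H}$, known to Alice. Such relations have large monochromatic rectangles~\cite{apprs,fps}. For degree $\Delta$ in $k$ variables, Tidor and Yu~\cite{ty} find rectangles that contain a $c_k\Delta^{-k}$ fraction of the points and a constant fraction of the polynomials. They treat $k$ as fixed and leave $c_k$ unspecified, whereas our bound is determined by the dependence on $k$. We prove by an elementary argument that one can keep a $(2k\Delta)^{-O(k)}$ fraction of the points (Lemma~\ref{lem_cut}). We then apply this to an unbalanced distribution for disjointness, in the spirit of the richness method of Miltersen et al.~\cite{mnsw}.

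At the end, we return to the remark about palindromes. Our lower bound also holds for a function of split VC dimension at most 2, so low VC dimension does not by itself make a task easy.

\section{The model}

We write $[n]=\{1,\ldots,n\}$, and $\log$ is to base 2. The two tasks from~\cite{koz} are:
\begin{itemize}
\item $\comp_n\colon[n]^n\to\{0,1\}$, which equals 1 on $(a_1,\ldots,a_n)$ if and only if $a_{a_1}=1$;
\item $\sumtwo^{n,n}\colon\{-n,\ldots,n\}^n\to\{0,1\}$, which equals 1 on $(a_1,\ldots,a_n)$ if and only if $a_i+a_j=0$ for some $i,j\in[n]$.
\end{itemize}
A \emph{split} of the positions into two sets divides an input into two parts $x$ and $y$. It turns a function $f\colon\Sigma^n\to\{0,1\}$ into a matrix with rows $x$ and columns $y$. The split VC dimension of $f$ is the maximum, over all splits, of the VC dimension of the set of columns~\cite{strassen}.

\begin{definition}
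A one-layer transformer $T$ for inputs from $\Sigma^n$, with $H\ge1$ heads, dimension $d\ge 1$ and $N\ge 1$ neurons, consists of
\begin{itemize}
\item an arbitrary encoding $p\colon[n]\times\Sigma\to\R^d$ and a vector $h\in\R^d$;
\item matrices $K_j,Q_j,V_j\in\R^{d\times d}$ for $j\in[H]$;
\item an MLP $\mathcal N\colon\R^d\to\R$, given by a sequence of $N$ neurons. Each neuron applies $\relu$ to an affine function of the input and the preceding neurons. The output is an affine function of the input and all neurons.
\end{itemize}
\end{definition}
On input $a_1\ldots a_n$, put $f_i=p(i,a_i)$. In head $j$, token $i$ has \emph{score} $\lambda_{ij}=\langle K_jf_i,Q_jh\rangle$ and \emph{value} $V_jf_i$. Let
\[\widehat h=\sum_{j=1}^H\frac{\sum_{i=1}^n e^{\lambda_{ij}}V_jf_i}{\sum_{i=1}^n e^{\lambda_{ij}}}.\]
The transformer outputs 1 if $\mathcal N(h+\widehat h)>0$, and 0 otherwise. For $H=1$ this is the model of~\cite{koz}, since $V_1$ can be absorbed into $\mathcal N$. In~\cite{strassen} the output token also attends to itself. This adds constants to the numerators and denominators, and does not affect our lower bounds. As in both papers, there is no layer normalization.

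\medskip

For the lower bounds, we view $T$ as a decision tree. A \emph{test} is a question of the form ``is $c+\langle w,\widehat h\rangle>0$?'', where $c\in\R$ and $w\in\R^d$. Once we know which of the preceding neurons are active, the argument of the next neuron is a known affine function of $\widehat h$. Hence $T$ is computed by a decision tree of depth $N+1$ whose nodes are tests. Given a split, we sum over its two sides separately and get
\[\widehat h=\sum_{j=1}^H\frac{\bar u_j(x)+\bar v_j(y)}{p_j(x)+q_j(y)},\]
with positive denominators. A test is therefore equivalent to
\begin{equation}\label{eq_test}
c\prod_{j}(p_j+q_j)+\sum_{j}\bigl(\langle w,\bar u_j\rangle+\langle w,\bar v_j\rangle\bigr)\prod_{j'\ne j}(p_{j'}+q_{j'})>0.
\end{equation}

For the constructions, we use three observations.
\begin{itemize}
\item With any fixed $h\neq0$, the score in each head can be any linear function of $f_i$, and the MLP can subtract $h$ from its input.
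\item The top bit of an integer $z\in[0,2^m)$ is $\relu(z-2^{m-1}+1)-\relu(z-2^{m-1})$. Removing it and repeating, we get all bits with $2m$ neurons. This is the bit extraction technique of~\cite{bmm}.
\item Suppose that, as the attention parameters vary, $\widehat h$ tends to a limit on every input, and that a fixed MLP outputs $\pm1/2$ with the correct sign on these limits. Then some actual parameters work, because the MLP is continuous and there are finitely many inputs.
\end{itemize}
The MLPs that we construct can be arranged in ordinary layers, without skip connections, at the cost of a constant factor in $N$.

\section{Proofs}

We begin with function composition, where the VC dimension technique gives the right answer. Part (a) below is the argument of~\cite{koz,strassen} with the exponents made explicit.

\begin{theorem}\label{thm_comp}
(a) Every transformer computing $\comp_n$ satisfies
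\[H\cdot\min\{d,N\}\cdot(N+\log H)=\Omega(n).\]
(b) Let $H,D,L$ be positive integers with $D\le L$ and $HDL\ge n$. Then $\comp_n$ is computed by a transformer with $H$ heads, dimension $D+4$ and $O(L)$ neurons.

In particular, the least size is $\Theta(n^{1/2})$ for one head and $\Theta(n^{1/3})$ in general.
\end{theorem}
\begin{proof}
(a) We use Theorem 2.2 of~\cite{gj}. It says that if membership in a class with $k$ real parameters is expressed by a Boolean formula in $s$ polynomial inequalities of degree at most $\Delta$, then the VC dimension is at most $2k\log(8e\Delta s)$.

Let $x=a_1$ and $y=a_2\ldots a_n$. All vectors $w$ in the tests lie in the span of the $N+1$ input weight vectors of the MLP, which has dimension $d'\le\min\{d,N+1\}$. So $y$ enters \eqref{eq_test} only through $k=H(d'+1)$ parameters: the numbers $q_j$ and the projections of the $\bar v_j$ to this span. There are fewer than $2^{N+1}$ tests, each of degree at most $H$. The rows $a_1=2,\ldots,n$ are shattered by the columns $y\in\{1,2\}^{n-1}$. Hence $n-1\le 2H(d'+1)(N+1+\log(8eH))$.

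(b) Let $b_i=1$ if $a_i=1$, and $b_i=0$ otherwise. We have to output $b_t$ for $t=a_1$. Give the positions $i\in[n]$ distinct addresses
\[(g_i,c_i,\ell_i)\in[H]\times[D]\times\{0,\ldots,L-1\}.\]
In head $j$, token 1 gets score $\Lambda(j-g_t)^2$, and token $i\ge2$ gets score $-\Lambda(j-g_i)^2$. These are quadratic polynomials in $j$, whose coefficients we store in three coordinates of the encoding. The other $D+1$ coordinates hold the value, which is the same in all heads.

Let $\Lambda\to\infty$. Every head $j\ne g_t$ attends only to token 1. Head $g_t$ attends uniformly to token 1 and the tokens $i\ge 2$ with $g_i=g_t$. The total weight of token 1 is a positive number that depends only on $a_1$. The weight of an attended token $i\ge2$ depends only on $i$. We can cancel these weights by scaling the values, and so make $\widehat h$ tend to
\[z=\Bigl(b_12^{\ell_1}e_{c_1}-2^L\sum_{c\in[D]\setminus\{c_t\}}e_c+\ell_te_{D+1}\Bigr)+\sum_{i\ge2:\ g_i=g_t}b_i2^{\ell_i}e_{c_i}.\]
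Here $e_1,\ldots,e_{D+1}$ are basis vectors, and the bracket is the contribution of token~1.

For $c\in[D]\setminus\{c_t\}$, the coordinate $z_c$ is negative. The coordinate $z_{c_t}$ is an integer in $[0,2^L)$ whose bit number $\ell_t$ equals $b_t$. The MLP computes $z_{c_t}=\sum_{c\le D}\relu(z_c)$, extracts its bits $\beta_0,\ldots,\beta_{L-1}$, and outputs
\[\sum_{\ell=0}^{L-1}\relu\bigl(\beta_\ell-|z_{D+1}-\ell|\bigr)-\frac12=b_t-\frac12.\]
This takes $D+O(L)=O(L)$ neurons.
\end{proof}

The split VC dimension of $\comp_n$ is at least $n-1$. That of $\sumtwo^{n,n}$ is at most $n\log(2n+1)$, the logarithm of the number of inputs. By part (b), a lower bound on size that is a nondecreasing function of split VC dimension cannot exceed $O((n\log n)^{1/3})$ for $\sumtwo^{n,n}$. Our main theorem goes beyond this.

\begin{theorem}\label{thm_lower}
Every transformer computing $\sumtwo^{n,n}$, in any dimension, satisfies $N\cdot H\log 2H=\Omega(n)$. In particular, its size is $\Omega(\sqrt{n/\log n})$, and $N=\Omega(n)$ when $H=O(1)$.
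\end{theorem}

We need four lemmas. All implicit constants in them are absolute. Let $k,\Delta\ge1$ be integers. A real matrix $M$ with a finite set of rows $X$ and a finite set of columns $Y$ has \emph{type} $(k,\Delta)$ if
\[M(x,y)=P_y(z(x))\]
for some map $z\colon X\to\R^k$ and some polynomials $P_y$ of degree at most $\Delta$. The left-hand side of \eqref{eq_test} has type $(2H,H)$, where $z(x)$ consists of the numbers $p_j(x)$ and $\langle w,\bar u_j(x)\rangle$. This is why $d$ plays no role.

The first lemma adapts three known ideas: the halving argument for witness sets~\cite{klrs}, entrywise powers of a matrix~\cite{alon}, and the determinant argument used to bound eluder dimension~\cite{rvr}.

\begin{lemma}\label{lem_pack}
Let $M$ have type $(k,\Delta)$ and entries in $[-1,1]$. If every two rows differ by at least $1/2$ in some column, then $M$ has at most $(2k\Delta)^{O(k)}$ rows.
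\end{lemma}
\begin{proof}
Let $m\ge2$ be the number of rows, $\ell=\lfloor\log m\rfloor+1$ and $\gamma=1/(8\ell)$. For $J\subseteq Y$, put $\dist_J(x,x')=\max_{y\in J}|M(x,y)-M(x',y)|$, with $\dist_\varnothing=0$.

We claim that every nonempty $S\subseteq X$ contains a row $x$ for which there is a set $J$ of at most $\ell$ columns with
\begin{equation}\label{eq_witness}
\dist_J(x,x')\ge\gamma\qquad\text{for all }x'\in S\setminus\{x\}.
\end{equation}
Start with any $x\in S$ and $J=\varnothing$. After $j$ steps we will have $|J|\le j$, and the ball
\[\{x''\in S:\dist_J(x,x'')<1/4-j\gamma\}\]
will have at most $m/2^j$ elements. Suppose that some $x'$ violates \eqref{eq_witness}. Add to $J$ a column in which $x$ and $x'$ differ by at least $1/2$. For the new $J$, consider the open balls of radius $1/4-(j+1)\gamma$ around $x$ and $x'$. They are disjoint, and by the triangle inequality both lie in the old ball. Continue with the center of the smaller one. We cannot complete $\ell$ steps, since the ball would then have radius $1/8$ and fewer than one element. This proves the claim.

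Apply the claim repeatedly, each time deleting the row found. This orders the rows as $x_1,\ldots,x_m$ and gives sets $J_i$ of size at most $\ell$ with $\dist_{J_i}(x_i,x_j)\ge\gamma$ for $j>i$. Put $r=\lceil4\gamma^{-2}\ln(2m)\rceil=O(\ell^3)$ and define an $m\times m$ matrix $G$ by
\[G_{ij}=\prod_{y\in J_i}\left(1-\frac{(M(x_j,y)-M(x_i,y))^2}{4}\right)^{r}.\]
Its entries lie in $[0,1]$. We have $G_{ii}=1$, and $G_{ij}\le(1-\gamma^2/4)^r\le1/(2m)$ for $j>i$. For fixed $i$, the entry $G_{ij}$ is a polynomial in $z(x_j)$ of degree at most $2r\ell\Delta$. Therefore the rank of $G$ is at most $R=(2r\ell\Delta+1)^k$.

The matrix $A=I+4G^{\top}G$ is the Gram matrix of the vectors $w_i=(e_i,2Ge_i)\in\R^{2m}$. Its determinant is the product, over $i$, of the squared distance from $w_i$ to the span of $w_{i+1},\ldots,w_m$. This squared distance equals $\|c\|^2+4\|Gc\|^2$ for some vector $c$ with $c_i=1$ and $c_j=0$ for $j<i$. If $|c_j|\ge1$ for some $j>i$, then $\|c\|^2\ge2$. Otherwise $(Gc)_i\ge1/2$, and the sum is again at least 2. Thus $\det A\ge2^m$.

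On the other hand, at most $R$ eigenvalues of $A$ differ from 1, and none exceeds $1+4m^2$. So $m\le R\log(1+4m^2)$. Taking logarithms, we get $\ell\le Ck(\log2\Delta+\log\ell)$ for an absolute constant $C\ge 1$. Since $\log\ell\le\ell/(2Ck)+\log(2Ck)$, it follows that $\ell=O(k\log(2k\Delta))$.
\end{proof}

Rows that are close can still have different signs where the entries are tiny. We deal with this by rescaling. It plays the same role as Forster's normalization~\cite{forster}, but comes from the duality for the transportation problem.

\begin{lemma}\label{lem_rect}
Let $M$ have type $(k,\Delta)$ and no zero entries. Let $\mu,\nu$ be probability distributions on $X$ and $Y$. Then there is $C\subseteq X$ with $\mu(C)\ge(2k\Delta)^{-O(k)}$ such that the columns of constant sign on $C$ have $\nu$-measure at least $\mu(C)$.
\end{lemma}
\begin{proof}
Among the distributions on $X\times Y$ with marginals $\mu$ and $\nu$, let $\pi$ maximize $\sum\pi(x,y)\ln|M(x,y)|$. By linear programming duality, there are real numbers $a(x),b(y)$ such that $\ln|M(x,y)|\le a(x)+b(y)$ for all $x,y$, with equality whenever $\pi(x,y)>0$. Put
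\[M'(x,y)=e^{-a(x)-b(y)}M(x,y).\]
This matrix has the same signs as $M$. Its entries lie in $[-1,1]$, and they equal $\pm1$ on the support of $\pi$. It has type $(k+1,\Delta+1)$, with $e^{-a(x)}$ as the additional variable.

Take a maximal set of rows of $M'$ at pairwise $\ell_\infty$-distance at least $1/2$. By Lemma~\ref{lem_pack}, it has at most $(2k\Delta)^{O(k)}$ elements. The open balls of radius $1/2$ around them cover $X$. Let $C$ be a ball of largest $\mu$-measure. Any two rows in $C$ differ by less than 1 in every column. So if $\pi(x,y)>0$ for some $x\in C$, then column $y$ has constant sign on $C$. The $\nu$-measure of such columns is at least $\pi(C\times Y)=\mu(C)$.
\end{proof}

We need to keep almost all columns, and not just a small fraction of them. Since a higher degree costs little in Lemma~\ref{lem_rect}, we can apply it to products of many columns. Say that a column $y$ \emph{cuts} $C\subseteq X$ if $M(x,y)>0$ holds for some, but not all, $x\in C$.

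\begin{lemma}[Cutting lemma]\label{lem_cut}
Let $M$ have type $(k,\Delta)$, let $\mu,\nu$ be probability distributions on $X$ and $Y$, and let $0<\varepsilon<1$. Then there is $C\subseteq X$ with $\mu(C)\ge(2k\Delta/\varepsilon)^{-O(k)}$ such that the columns that cut $C$ have $\nu$-measure at most $\varepsilon$.
\end{lemma}
\begin{proof}
Subtracting a small positive constant from $M$ does not change which entries are positive, so we may assume that no entry is zero. Let $s=\lceil c_0(k\Delta/\varepsilon)^2\rceil$, where $c_0\ge2$ is an absolute constant chosen below. Sample $y_1,\ldots,y_s$ from $\nu$ and uniform bits $\xi_1,\ldots,\xi_s$, all independently, and form the random column
\[x\mapsto\prod_{i=1}^sM(x,y_i)^{\xi_i}.\]
The matrix of all such columns has type $(k,s\Delta)$ and no zero entries. Lemma~\ref{lem_rect} gives a set $C_0$ and an integer $t=O(k\log(2ks\Delta))=O(k\log2s)$ such that $\mu(C_0)\ge2^{1-t}$ and the random column has constant sign on $C_0$ with probability at least $2^{1-t}$. We have $t\ln(2s)=O(k\sqrt s)$, with a constant independent of $c_0$. So we can fix $c_0$ such that
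\begin{equation}\label{eq_s}
2t\ln(2s)\le\varepsilon s.
\end{equation}
In particular, $t\le s/2$.

Let $E$ be the quotient of the vector space $\F_2^{C_0}$ by the constant vectors. Let $\sigma(y)\in E$ be the class of the indicator vector of $\{x\in C_0:M(x,y)<0\}$. The random column has constant sign on $C_0$ if and only if $\sum_i\xi_i\sigma(y_i)=0$. For fixed $y_1,\ldots,y_s$, this has probability $2^{-\rho}$, where $\rho$ is the rank of $\sigma(y_1),\ldots,\sigma(y_s)$. Hence $\mathbb E\,2^{-\rho}\ge2^{1-t}$, which implies $\Pr[\rho\le t]\ge2^{-t}$.

Among the subspaces $W\subseteq E$ of dimension at most $t$, take one that maximizes $\eta=\nu\{y:\sigma(y)\in W\}$. If $\rho\le t$, then some $t$ of the vectors $\sigma(y_i)$ span the remaining $s-t$. A union bound over these $t$ indices gives
\[2^{-t}\le s^t\eta^{s-t}\le s^t\eta^{s/2}.\]
By \eqref{eq_s}, we obtain $\eta\ge\exp(-2t\ln(2s)/s)\ge1-\varepsilon$.

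Choose representatives in $\F_2^{C_0}$ for a basis of $W$. Their values partition $C_0$ into at most $2^t$ parts, and a column with $\sigma(y)\in W$ cuts none of these parts. The heaviest part $C$ has $\mu(C)\ge2^{-2t}\ge(2k\Delta/\varepsilon)^{-O(k)}$.
\end{proof}

Next we pass from one test to the whole transformer. We weigh rectangles so that a test increases the total weight by only a constant factor, however large $H$ is. The number of heads appears instead in the exponent of $\mu$.

\begin{lemma}\label{lem_main}
For every $H$ there is a number $\kappa\ge2$ with $\kappa=O(H\log2H)$ and the following property. Take a transformer $T$ with $H$ heads and $N$ neurons, a split, and independent random parts $x\sim\mu$ and $y\sim\nu$. If $\Pr[T(x,y)=b]>0$, then there is a rectangle $X\times Y$ on which $T$ equals $b$ and
\[\mu(X)^{1/\kappa}\,\nu(Y)^{1/2}\ge16^{-(N+1)}\Pr[T(x,y)=b].\]
\end{lemma}
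\begin{proof}
Discard the rows and columns of probability zero. Choose $\kappa\ge2$ so that Lemma~\ref{lem_cut}, for type $(2H,H)$ and $\varepsilon=1/64$, guarantees $\mu(C)\ge2^{-\kappa}$. Define the \emph{weight} of a rectangle $X\times Y$ as $\mu(X)^{1-1/\kappa}\nu(Y)^{1/2}$.

Fix a test. We claim that every rectangle $X\times Y$ has a partition into rectangles on which the answer to the test is constant, of total weight at most 16 times the weight of $X\times Y$. We use induction on $|X||Y|$, the empty case being trivial. Apply Lemma~\ref{lem_cut} to the left-hand side of \eqref{eq_test} on $X\times Y$, with the conditional distributions. We get $C\subseteq X$ with $\theta=\mu(C)/\mu(X)\ge2^{-\kappa}$. We also get a partition $Y=Y_0\cup Y_1\cup Y_*$, where the answer is constant on $C\times Y_0$ and on $C\times Y_1$, and $\nu(Y_*)\le\nu(Y)/64$. Keep these two rectangles, and apply the induction hypothesis to the smaller rectangles $C\times Y_*$ and $(X\setminus C)\times Y$. Note that
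\[\theta^{1-1/\kappa}\le2\theta,\qquad(1-\theta)^{1-1/\kappa}\le(1-\theta)^{1/2}\le1-\theta/2.\]
So the total weight, divided by the weight of $X\times Y$, is at most
\[2\cdot2\theta+16\cdot\frac{2\theta}{8}+16\Bigl(1-\frac\theta2\Bigr)=16.\]
This proves the claim.

Start with the rectangle of all inputs, which has weight 1, and apply the claim at each of the $N+1$ levels of the decision tree. We get a partition of total weight at most $16^{N+1}$ into rectangles on which $T$ is constant. If $X_i\times Y_i$ are those on which $T$ equals $b$, then
\[\Pr[T=b]=\sum_i\mu(X_i)\nu(Y_i)\le16^{N+1}\max_i\,\mu(X_i)^{1/\kappa}\nu(Y_i)^{1/2}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
We embed set disjointness as in~\cite{koz}. Let $m=\lfloor n/2\rfloor$ and $x,y\subseteq[m]$. For $i\in x$, write $2i$ at position $i$. For $i\in y$, write $-2i$ at position $m+i$. Write 1 everywhere else. The transformer outputs 0 on this input if and only if $x\cap y=\varnothing$.

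Take $\kappa$ from Lemma~\ref{lem_main}. Put each element into $x$ with probability $1/4$ and into $y$ with probability $1/(2\kappa)$, all independently. Then
\[\Pr[x\cap y=\varnothing]=\Bigl(1-\frac1{8\kappa}\Bigr)^m\ge e^{-m/(7\kappa)}.\]
Let $X\times Y$ be any rectangle of disjoint pairs, and let $U$ be the union of the sets in $Y$. Every $x\in X$ avoids $U$, and every $y\in Y$ lies in $U$. Hence $\mu(X)\le e^{-|U|/4}$ and $\nu(Y)\le e^{-(m-|U|)/(2\kappa)}$. Whatever $U$ is, we get
\[\mu(X)^{1/\kappa}\nu(Y)^{1/2}\le e^{-m/(4\kappa)}.\]
Lemma~\ref{lem_main} with $b=0$ now yields $(N+1)\ln16\ge3m/(28\kappa)$. Since $\kappa=O(H\log2H)$, the theorem follows.
\end{proof}

The next theorem shows that this bound is tight for $H=O(1)$, and is within a factor $O(\log n\log2H)$ of the truth for every $H\le n$. We do not know how to close this last gap. The construction packs polynomials into integers (Kronecker substitution) and lets each head perform one multiplication. Its division into groups resembles the Merlin--Arthur protocol for disjointness of Aaronson and Wigderson~\cite{aw}.

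\begin{theorem}\label{thm_upper}
The function $\sumtwo^{n,n}$ is computed by a transformer with one head and size $O(n)$. For $4\le H\le n$, it is computed by a transformer with $H$ heads, dimension $13$ and $O(n\log n/H)$ neurons. In particular, size $O(\sqrt{n\log n})$ suffices.
\end{theorem}
\begin{proof}
With a one-hot encoding scaled by $n$, one uniform head computes the number $c_t$ of occurrences of every symbol $t$. The MLP then outputs $\sum_{t=0}^n\min\{c_t,c_{-t}\}$. This proves the first statement.

Now let $G=\lfloor(H-1)/3\rfloor$ and $L=\lceil(n+1)/G\rceil=O(n/H)$, and let $B$ be the least power of two greater than $3n^2$. Write $|a_i|=g_iL+\ell_i$ with $0\le g_i<G$ and $0\le\ell_i<L$. Put
\[\alpha_i=\begin{cases}B^{\ell_i}&a_i\ge0,\\0&a_i<0,\end{cases}\qquad
\beta_i=\begin{cases}B^{L-1-\ell_i}&a_i\le0,\\0&a_i>0.\end{cases}\]
For $r\in\{1,2,3\}$ and $0\le g<G$, let $U_{rg}$ and $W_{rg}$ be the sums of $\alpha_i$ and of $\beta_i$, respectively, over all $i\ne r$ with $g_i=g$. Consider
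\[S=\sum_{r,g}U_{rg}W_{rg}.\]
After expanding, $S$ is a sum of at most $3n^2$ powers of $B$, with exponents at most $2L-2$. So there are no carries in base $B$, and $S<B^{2L-1}$. A term $\alpha_i\beta_{i'}$ with $g_i=g_{i'}$ equals $B^{L-1}$ if and only if $a_i=-a_{i'}\ge0$. Every pair $i,i'$ avoids at least one of the three values of $r$. Hence the digit of $S$ at $B^{L-1}$ is nonzero if and only if $\sumtwo^{n,n}$ equals 1. Given $S$, an MLP with $O(L\log n)$ neurons extracts all its bits, and outputs the sum of the bits of this digit minus $1/2$.

It remains to obtain $S$ as a limit. All values will be scalars, placed in the first coordinate. Let $\omega_i=\varepsilon\beta_i+\varepsilon^2>0$. We use one head for each pair $(r,g)$. In this head, token $r$ has score 0 and value 0. A token $i\ne r$ has score $\ln\omega_i-\Lambda(g-g_i)^2$ and value $\alpha_i/\omega_i$. To implement this, we reserve four coordinates for each $r$. They are zero in token $r$, and in token $i\ne r$ they hold
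\[1,\qquad g_i,\qquad\ln\omega_i-\Lambda g_i^2,\qquad\alpha_i/\omega_i.\]
As $\Lambda\to\infty$, the output of the head tends to
\[\frac{U_{rg}}{1+\varepsilon W_{rg}+O(\varepsilon^2)}=U_{rg}-\varepsilon U_{rg}W_{rg}+O(\varepsilon^2),\]
where the implicit constants may depend on $n$. The thirteenth coordinate of token $i$ holds $n\alpha_i\cdot|\{1,2,3\}\setminus\{i\}|$. One more head, with uniform attention, averages this coordinate and outputs $\sum_{r,g}U_{rg}$. Multiply its value matrix by $1/\varepsilon$ and those of the heads $(r,g)$ by $-1/\varepsilon$. Unused heads get zero values. The sum of all heads then tends to $S$ as first $\Lambda\to\infty$ and then $\varepsilon\to0$.
\end{proof}

Finally, we come back to palindromes. Point-line incidence over a finite field is a standard example of a relation with low VC dimension and no large monochromatic rectangles (see, e.g.,~\cite{cs}). An error-correcting code keeps its VC dimension low for all splits at once.

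\begin{theorem}\label{thm_inc}
For even $n$, there is a function $\inc_n\colon[4]^n\to\{0,1\}$ of split VC dimension at most $2$ such that every transformer computing it satisfies $N\cdot H\log2H=\Omega(n)$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large. By the Gilbert--Varshamov bound, there are a power of two $q=2^{\Omega(n)}$ and a code $E\colon\F_q^2\to[4]^{n/2}$ with distance greater than $n/4$. Let $\inc_n$ accept exactly the words $E(a,b)E(u,v)$ with $b=ua+v$. We call $(a,b)$ the point and $(u,v)$ the line of such a word.

Fix a split. In each half of the word, one side of the split holds at least $n/4$ positions, and these determine the codeword. So, among accepted words, the point is determined by the row alone or by the column alone, and the same holds for the line. If one side determines both, then every row or every column contains at most one 1. Otherwise, an all-ones $2\times2$ submatrix would give two distinct points lying on two distinct lines. In either case there is no all-ones $2\times2$ submatrix, so no three rows are shattered.

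For the lower bound, split the word into its halves, and let $\mu,\nu$ be uniform on the codewords. Then $\Pr[\inc_n=0]\ge1/2$. Let $X$ be a nonempty set of points and $Y$ a set of lines that miss $X$. A random line contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$. So the number of points of $X$ on it has mean $|X|/q$ and variance at most $|X|/q$. Chebyshev's inequality gives $\nu(Y)\le q/|X|$, that is, $\mu(X)\nu(Y)\le1/q$. Since $\kappa\ge2$, Lemma~\ref{lem_main} implies $q^{-1/\kappa}\ge16^{-(N+1)}/2$. Therefore $(4N+5)\kappa\ge\log q=\Omega(n)$.
\end{proof}

Lemma~\ref{lem_main} gives another way to see why palindromes escape these lower bounds. Under the uniform distribution, the equality matrix on $m$-bit strings has rectangles of zeros of constant measure. Its ones have probability $2^{-m}$, and a single diagonal entry already satisfies $\mu(X)^{1/\kappa}\nu(Y)^{1/2}\ge2^{-m}$. In both $\sumtwo^{n,n}$ and $\inc_n$, one of the two outputs is far more likely than its rectangles allow, although the VC dimensions of these tasks are very different.

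\begin{thebibliography}{99}

\bibitem{aw} S.~Aaronson and A.~Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Transactions on Computation Theory} 1(1), 2009.

\bibitem{alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combinatorics, Probability and Computing} 18, 2009.

\bibitem{apprs} N.~Alon, J.~Pach, R.~Pinchasi, R.~Radoi\v{c}i\'c, and M.~Sharir. Crossing patterns of semi-algebraic sets. \emph{Journal of Combinatorial Theory, Series A} 111, 2005.

\bibitem{bmm} P.~Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.

\bibitem{cs} A.~Chernikov and S.~Starchenko. Regularity lemma for distal structures. arXiv:1507.01482, 2015.

\bibitem{dooley} G.~Dooley, A.~Yang, Y.~J.~Zhu, D.~Chiang, P.~Cholak, and A.~Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

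\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences} 65, 2002.

\bibitem{fps} J.~Fox, J.~Pach, and A.~Suk. A polynomial regularity lemma for semi-algebraic hypergraphs and its applications in geometry and property testing. arXiv:1502.01730, 2015.

\bibitem{gj} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.

\bibitem{hsu} D.~Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

\bibitem{ks} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics} 5, 1992.

\bibitem{koz} A.~Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv preprint, December 2024.

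\bibitem{strassen} A.~Kozachinskiy, F.~Urrutia, H.~Jimenez, T.~Steifer, G.~Pizarro, M.~Fuentes, F.~Meza, C.~B.~Calderon, and C.~Rojas. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215, 2025.

\bibitem{klrs} E.~Kushilevitz, N.~Linial, Y.~Rabinovich, and M.~Saks. Witness sets for families of binary vectors. \emph{Journal of Combinatorial Theory, Series A} 73, 1996.

\bibitem{mnsw} P.~B.~Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences} 57, 1998.

\bibitem{nisan} N.~Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, 1993.

\bibitem{png} B.~Peng, S.~Narayanan, and C.~Papadimitriou. On limitations of the transformer architecture. \emph{COLM}, 2024.

\bibitem{rst} R.~Rajaraman, R.~Sundaram, and A.~Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

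\bibitem{rvr} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem{sht} C.~Sanford, D.~Hsu, and M.~Telgarsky. Representational strengths and limitations of transformers. \emph{NeurIPS}, 2023.

\bibitem{ty} J.~Tidor and H.-H.~H.~Yu. Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Tur\'an, and Zarankiewicz results. arXiv:2407.20221, 2024.

\end{thebibliography}
\end{document}
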